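\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\W}{\mathcal W}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\VaR}{VaR}

\begin{document}
\title{Dominance and calibration: A Blackwell theorem for\\ risk measure forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

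\begin{abstract}
One forecast of a risk measure dominates another if it is preferred under every consistent scoring function. A correct forecast is known to dominate all competitors that use less information. We prove a converse. Call a forecast a correction of another if it is calibrated, given both, wherever the two differ. For an identifiable vector of risk measures, a dominating forecast can be reached from the dominated one, to any accuracy, by finitely many corrections. If both forecasts are calibrated, each member of the chain can be made optimal for an information set that contains its predecessor, and the existence of such chains is equivalent to dominance. For Value-at-Risk, expectiles and expected shortfall we obtain equivalences for misspecified forecasts as well. For one-dimensional forecasts with finitely many values, $O(\eps^{-2})$ steps give accuracy $\eps$, and this order is sharp for calibrated chains. It follows that every continuous backtesting criterion that rewards information is a monotone function of expected consistent scores. For marginal expected shortfall, such a criterion must ignore the systemic risk forecast altogether.

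\noindent{\bf Keywords}: forecast dominance, backtesting, calibration, comparison of experiments, Value-at-Risk, expected shortfall, expectiles
\end{abstract}

\section{Introduction}

Risk measure forecasts are assessed in two ways. A traditional backtest asks whether a procedure is correct, and a comparative backtest asks whether it is better than a competitor. \citet{NZ} formalize the former as a test of conditional calibration, based on an identification function, and the latter as a comparison of expected scores. One of their main arguments for using comparative backtests in banking regulation is a theorem of \citet{HE}: no forecast has a smaller expected score than a correct forecast based on more information. This holds for all consistent scoring functions at once, so the better informed forecast \emph{dominates} in the sense of \citet{Ehm}.

Two questions remain. First, dominance also occurs between forecasts that are misspecified or use unrelated information, and \citet[Section 2.3]{NZ} point out that the notion is not well understood. What does it express? Second, the argument shows that scoring functions suffice to reward information. Are there other criteria that do so, perhaps ones that separate procedures with equal scores, or that apply to risk measures that are not elicitable?

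We answer both questions by showing that dominance is generated by calibration. Say that a forecast \emph{corrects} another if it is calibrated, given both, wherever they differ. This relation involves no scoring function, and it is the null hypothesis of a traditional backtest. We prove that whenever $R$ dominates $R^*$, a finite chain of corrections starts arbitrarily close to $R^*$ and ends arbitrarily close to $R$. Among calibrated forecasts, dominance is exactly the smallest closed and transitive relation under which the better informed of two correct forecasts is preferred. The result holds for identifiable vectors of risk measures of any dimension, elicitable or not.

For calibrated forecasts of a whole distribution, the theorem of \citet{Blackwell} represents dominance by a single gain of information; see \citet{DF} and \citet{Schervish} for binary events. For point forecasts, \citet{Ehm} and \citet{ZKJF} reduce dominance to the ordering of Murphy diagrams. The closest result to ours is that of \citet{KZ}, who show that dominance of calibrated mean forecasts is the convex order. This yields a martingale coupling of the two forecasts, but in general not one that is compatible with their joint laws with the loss. \citet{YY} show that one-step representations of integral stochastic orders require a class of test functions that is closed under minima, a property that consistent scoring functions lack. We show that no bounded number of steps suffices, even for the mean.

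Our method has several ancestors. Generating a stochastic order from elementary transfers by a separation argument is classical \citep{Muller}, and \citet{FL} construct thermodynamic entropy in this way. Reusing a small auxiliary system many times is the idea behind the cancellation law of \citet{LY}. \citet{CG} connect identically distributed random variables by iterated conditional expectations; there, the members of the chain need not be forecasts of one fixed outcome. Corrections resemble the updates of multicalibration algorithms \citep{HKRR}. The main work here is to show, without smoothness assumptions, that every obstruction to a chain is a consistent scoring function.

Positive values denote losses. Our examples are Value-at-Risk, $\VaR_\alpha(X)=\inf\{x:\Prob(X\le x)\ge\alpha\}$; the $\tau$-expectile, which solves $\tau\E(X-r)^+=(1-\tau)\E(r-X)^+$; expected shortfall (ES), which equals $\E(X\mid X>\VaR_\nu(X))$ for continuous laws; and marginal expected shortfall (MES), the systemic risk measure $\E(X_2\mid X_1>\VaR_\nu(X_1))$.

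The paper is organized as follows. Section~\ref{sec:main} contains the definitions and results. Section~\ref{sec:ill} gives two illustrations, and Section~\ref{sec:disc} discusses the implications for regulation. Appendix~\ref{app:flow} describes the construction of chains, and Appendix~\ref{app:main} proves the general theorem. Appendices~\ref{app:one} and~\ref{app:es} treat the particular risk measures.

\section{Dominance of risk measure forecasts}\label{sec:main}

\subsection{Preliminaries}

Let $X$ be a loss in $\R^d$ with law $\mu$. We consider a single period. For stationary sequences of forecasts and losses, the comparisons below are comparisons on average in the sense of \citet{NZ}. The probability space may be enlarged to allow independent randomization.

Let $\Theta$ be a vector of risk measures with values in an open set $A\subseteq\R^k$, and let $V:A\times\R^d\to\R^k$ be a Borel identification function for it. We write $V(r)$ for $V(r,\cdot)$, and similarly for other functions. Throughout, we assume that for each compact $K\subset A$ the functions $|V(r)|$, $r\in K$, have a common $\mu$-integrable bound. For VaR and expectiles, $A=\R$ and
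\[
V(r,x)=1-\alpha-\ind\{x>r\},\qquad V(r,x)=|1-\tau-\ind\{x>r\}|(r-x),
\]
respectively. The function with components
\begin{equation}\label{eq:V}
V_1(r,x)=1-\nu-\ind\{x_1>r_1\},\qquad V_2(r,x)=\ind\{x_1>r_1\}\frac{x_d-r_2}{1-\nu}
\end{equation}
identifies (VaR, ES) if $d=1$ and $A=\{r_1<r_2\}$, and (VaR, MES) if $d=2$ and $A=\R^2$.

Let $\W$ be the set of $w\in L^\infty(\mu)$ with positive essential infimum. After normalization, each $w\in\W$ is the density of a loss distribution.

\begin{assumption}\label{as:1}
\begin{enumerate}
\item For each $w\in\W$, the equation $\int V(r)w\dd\mu=0$ has exactly one solution $r=\Theta(w)$ in $A$. For each $r\in A$, the set $\W_r=\{w\in\W:\Theta(w)=r\}$ is non-empty.
\item For each $r\in A$, the components of $V(r)$ are linearly independent in $L^1(\mu)$.
\item For each $r\in A$, the function $V(\cdot,x)$ is continuous at $r$ for $\mu$-almost all $x$.
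\end{enumerate}
\end{assumption}

All four examples satisfy Assumption~\ref{as:1} if $\mu$ has a finite mean and a positive Lebesgue density.

A \emph{forecast} is a random vector $R$ with values in $A$. It is \emph{simple} if it takes finitely many values, and \emph{regular} if the conditional law $\mathcal L(X\mid R)$ is almost surely absolutely continuous with respect to $\mu$. Simple forecasts are regular. So are all predictable forecasts in a GARCH model whose innovations have a positive density. We metrize convergence in probability by $\|R-R'\|_0=\E\min(|R-R'|,1)$.

\begin{definition}
A \emph{consistent scoring function} is a Borel function $S:A\times\R^d\to[0,\infty)$ such that $S(r)\in L^1(\mu)$ for all $r$ and
\begin{equation}\label{eq:cons}
\int S(r)w\dd\mu\le\int S(r')w\dd\mu\qquad\text{for all }r,r'\in A,\ w\in\W_r.
\end{equation}
The forecast $R$ \emph{dominates} $R^*$ if $\E S(R,X)\le\E S(R^*,X)$ for all such $S$.
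\end{definition}

\subsection{Calibration, corrections and refinements}

Conditional expectations of $V(R,X)$ are defined by localizing to the events $\{R\in K\}$ with $K$ compact.

\begin{definition}
A forecast $R$ is \emph{calibrated} if $\E(V(R,X)\mid R)=0$ almost surely. A forecast $R'$ is a \emph{correction} of $R$ if
\begin{equation}\label{eq:corr}
\E(V(R',X)\mid R,R')=0\quad\text{almost surely on }\{R'\ne R\}.
\end{equation}
It is a \emph{refinement} of $R$ if, in addition, both forecasts are calibrated.
\end{definition}

Condition \eqref{eq:corr} is the null hypothesis of the conditional calibration tests for $R'$ whose test functions depend on $(R,R')$ and vanish when the forecasts agree. If $R'$ is calibrated, the identity in \eqref{eq:corr} extends to $\{R'=R\}$ by subtraction. In a refinement, therefore, $R$ is the optimal forecast given $\sigma(R)$, and $R'$ is the optimal forecast given the larger information set $\sigma(R,R')$. This is the situation of \citet{HE}. Neither relation is transitive, because $R'$ need not reveal $R$.

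\begin{definition}
The forecast $R$ is \emph{reachable} from $R^*$ by corrections (refinements) if for every $\eps>0$ there are simple forecasts $R^{(0)},\dots,R^{(N)}$, each a correction (refinement) of its predecessor, with
\begin{equation}\label{eq:reach}
\|R^{(0)}-R^*\|_0\le\eps,\qquad\|R^{(N)}-R\|_0\le\eps.
\end{equation}
\end{definition}

\subsection{Characterization of dominance}

\begin{theorem}\label{th:main}
Suppose that Assumption~\ref{as:1} holds, and let $R$ and $R^*$ be regular forecasts.
\begin{enumerate}
\item If $R$ dominates $R^*$, then $R$ is reachable from $R^*$ by corrections.
\item If $R$ and $R^*$ are calibrated, then $R$ dominates $R^*$ if and only if $R$ is reachable from $R^*$ by refinements.
\end{enumerate}
\end{theorem}

The chains are built from $R$, $R^*$, independent randomization, and access to $X$ on an independent event of arbitrarily small probability. All conditional laws $\mathcal L(X\mid R^{(j)},R^{(j+1)})$ have densities in $\W$, so the result does not exploit non-unique quantiles or similar degeneracies.

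\subsubsection{Value-at-Risk and expectiles}

For one-dimensional risk measures, no access to $X$ is needed and the chains are explicit. Let the $\sigma$-algebra $\F$ represent the information available when the forecasts are made.

\begin{assumption}\label{as:2}
We have $A=\R$, and the random function $v(r)=\int V(r)\dd\mathcal L(X\mid\F)$ is almost surely continuous and strictly increasing. For every non-zero, bounded and $\F$-measurable $u\ge0$, the function $r\mapsto\E(uv(r))$ has a zero, denoted by $\Theta(u)$.
\end{assumption}

This holds for the expectiles of any integrable loss, and for VaR if the conditional distribution functions are continuous and strictly increasing. Let $I$ be the open interval of all $r$ for which $v(r)$ takes both signs with positive probability. The Murphy diagram of a forecast is, up to a term that does not depend on the forecast,
\[
M_R(\theta)=\E\big(V(\theta,X)\ind\{R>\theta\}\big),\qquad\theta\in\R.
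\]
For VaR and expectiles, $M_R\le M_{R^*}$ is dominance under the usual classes of consistent scoring functions \citep[Corollary 1]{Ehm}.

\begin{theorem}\label{th:one}
Suppose that Assumption~\ref{as:2} holds, and let $R$ and $R^*$ be $\F$-measurable with values in $I$. Consider only chains that are built from $\F$ and independent randomization.
\begin{enumerate}
\item We have $M_R\le M_{R^*}$ if and only if $R$ is reachable from $R^*$ by corrections. For calibrated $R$ and $R^*$, the same holds with refinements.
\item If $M_R\le M_{R^*}$ and both forecasts are simple, then these chains can be chosen with $\Prob(R^{(0)}\ne R^*)\le\eps$, $\Prob(R^{(N)}\ne R)\le\eps$ and $N=O(\eps^{-2})$ as $\eps\to0$.
\end{enumerate}
\end{theorem}

For refinements, the exponent in the second part cannot be improved.

\begin{proposition}\label{pr:low}
Let $\Theta$ be the mean and let $X$ be bounded. Let $R$ and $R^*$ be simple calibrated forecasts with the same distribution and $\Prob(R\ne R^*)>0$. Then $M_R=M_{R^*}$, and there is $c>0$ such that, for all small $\eps$, every chain of refinements satisfying \eqref{eq:reach} has $N\ge c\,\eps^{-2}$.
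\end{proposition}

For a calibrated VaR forecast, $(1-\alpha)\Prob(R>\theta)=\Prob(X>R>\theta)$, and therefore
\begin{equation}\label{eq:viol}
M_R(\theta)=(1-\alpha)\Prob(X>\theta\mid X>R)-\Prob(X>\theta).
\end{equation}
So one calibrated VaR forecast is reachable from another precisely when its losses on violation days are stochastically smaller.

\subsubsection{Expected shortfall and marginal expected shortfall}

Put $L(r_1,x_1)=r_1+(x_1-r_1)^+/(1-\nu)$. In our sign convention, the elementary scores of \citet{ZKJF} are
\begin{align*}
S^1_\theta(r,x)&=(\ind\{r_1>\theta\}-\ind\{x_1>\theta\})(\ind\{x_1\le\theta\}-\nu),\\
S^2_\theta(r,x)&=\ind\{r_2\le\theta\}(L(r_1,x_1)-\theta)+(\theta-x_1)^+.
\end{align*}
They are non-negative and consistent for (VaR, ES), and their mixtures are the scoring functions of \citet{FZ}. The scores $S^1_\theta$ involve only the VaR forecast and are also consistent for (VaR, MES). Consider the inequalities
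\begin{equation}\label{eq:murphy}
\E S^i_\theta(R,X)\le\E S^i_\theta(R^*,X)\qquad\text{for all }\theta\in\R.
\end{equation}

\begin{theorem}\label{th:es}
Let $\mu$ have a finite mean and a positive Lebesgue density, and let $R=(R_1,R_2)$ and $R^*=(R_1^*,R_2^*)$ be regular.
\begin{enumerate}
\item For calibrated forecasts of {\rm(VaR, ES)}, dominance and reachability by refinements are both equivalent to
\[
\Prob(X>\theta\mid X>R_1)\le\Prob(X>\theta\mid X>R_1^*)\quad\text{and}\quad\E\min(R_2,\theta)\le\E\min(R_2^*,\theta)\quad\text{for all }\theta.
\]
\item For arbitrary forecasts of {\rm(VaR, ES)} with $R^*$ integrable, \eqref{eq:murphy} holds for $i=1,2$ if and only if $R$ is reachable from $R^*$ by chains of corrections that also satisfy $\E|R^{(0)}-R^*|\le\eps$.
\item For {\rm(VaR, MES)}, $R$ is reachable from $R^*$ by corrections if and only if \eqref{eq:murphy} holds for $i=1$. For calibrated $R$ and $R^*$, the same holds with refinements.
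\end{enumerate}
\end{theorem}

The MES forecasts do not appear in the third part. A sequence of correct forecasters, each of whom knows the previous forecast, can thus begin with a very accurate MES forecast and end with an uninformative one.

\subsection{Consequences for comparative backtests}

A \emph{criterion} assigns to a forecast a real number $C(R)$ that depends on the joint law of $(R,X)$, with smaller values being better. It need not be an expectation.

\begin{corollary}\label{co:crit}
Suppose that Assumption~\ref{as:1} holds. Let $C$ be a criterion on the regular calibrated forecasts that is continuous under convergence in probability. The following are equivalent.
\begin{enumerate}
\item $C(R')\le C(R)$ whenever $R$ and $R'$ are simple and $R'$ is a refinement of $R$.
\item $C(R)\le C(R^*)$ whenever $R$ dominates $R^*$.
\end{enumerate}
Likewise, a continuous criterion on all regular forecasts that does not increase under corrections is monotone with respect to dominance.
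\end{corollary}

\begin{proof}
Along the chains of Theorem~\ref{th:main} we have $C(R^{(N)})\le C(R^{(0)})$; let $\eps\to0$. The second statement implies the first by Lemma~\ref{le:cont} below.
\end{proof}

Expected consistent scores have the continuity required in the equivalence (Lemma~\ref{le:cont}). Under the assumptions of Theorems~\ref{th:one} and~\ref{th:es}, the same proof shows that $C$ is a monotone function of the Murphy diagrams. For calibrated VaR forecasts, it can depend only on the distribution of the losses on violation days. For calibrated forecasts of (VaR, ES), it can depend in addition on the distribution of the reported ES. For (VaR, MES), it cannot depend on the MES forecast at all.

\section{Illustrations}\label{sec:ill}

\begin{example}[Exchanging a risk factor]
Let $X=Y_1+Y_2+Z$, where $Y_1,Y_2,Y_3,Z$ are independent and standard normal. Let $R^*$ and $R$ be the optimal VaR forecasts given $Y_1$ and $Y_2$, respectively. Each dominates the other, although they use independent information. For $j=0,\dots,N$, put
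\[
T_j=Y_1+Y_2+\cos^j(\pi/N)\big\{\cos(j\pi/N)(Y_1-Y_2)+\sqrt2\sin(j\pi/N)Y_3\big\}.
\]
Computing covariances shows that $T_j-T_{j+1}$ is independent of $(T_{j+1},X)$. Hence the optimal forecasts given $T_0,\dots,T_N$ refine each other in turn. We have $T_0=2Y_1$, and $T_N\to2Y_2$ as $N\to\infty$. Every forecaster knows more than the previous one, yet in the end the first risk factor has been replaced by the second. The geometry is that of the quantum Zeno effect.
\end{example}

\begin{example}[No short chain]
Let $X$ be uniform on $\{1,\dots,6\}$ and let $\Theta$ be the mean. Let $R=3$ if $X\in\{1,3,5\}$ and $R^*=3$ if $X\in\{1,2,6\}$, and let each forecast equal $4$ otherwise. Both are calibrated and they have the same distribution, but they are not comparable in Blackwell's order. By Theorem~\ref{th:one} with $\F=\sigma(X)$ and Proposition~\ref{pr:low}, the shortest chain of refinements with accuracy $\eps$ has length of exact order $\eps^{-2}$. In particular, the approximation in \eqref{eq:reach} cannot be dropped. No other coupling of the forecasts is available, since both are functions of $X$.
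\end{example}

\section{Discussion}\label{sec:disc}

Traditional and comparative backtests are usually derived from two different properties, identifiability and elicitability. Our results show that the hypotheses of traditional backtests already determine the order on which all comparative backtests agree. One only has to add transitivity and continuity.

For regulation, this gives a converse to the argument of \citet{NZ}. Suppose that a regulator first checks calibration and then ranks the remaining procedures by a continuous criterion. If a bank is never to lose by correctly using more information, the criterion has to be a monotone function of expected consistent scores. The regulator is only free to choose how the scores are combined. Conditional comparisons offer no way around this. Each member of our chains conditionally dominates its predecessor, given the predecessor. A closed and transitive ranking that respects conditional dominance therefore also respects dominance on average.

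\citet{FH} show that (VaR, MES) is not elicitable and propose to compare forecasts lexicographically. This ranking is discontinuous, since the MES forecasts matter only when the VaR scores are tied. Theorem~\ref{th:es} shows that no continuous criterion, however non-linear, can reward information and also take the MES forecast into account.

Several questions remain. Our results concern population quantities and do not address the power of backtests in finite samples. For uncalibrated forecasts and $k\ge2$, we have characterized reachability only for the two pairs in Theorem~\ref{th:es}; in general we have shown that dominance is sufficient. For $k\ge2$ we also have no bound on the length of the chains, and we do not know when the occasional access to the loss can be avoided.

\appendix
\section*{Appendix}

\section{Construction of chains}\label{app:flow}

Fix a $\sigma$-algebra $\F$. Let $\U$ be the set of $u\in L^\infty(\F)$ with positive essential infimum, and let $\U_r=\{u\in\U:\E(uV(r,X))=0\}$. Under either of our assumptions, each $u\in\U$ lies in exactly one set $\U_r$, and we write $\Theta(u)=r$. Under Assumption~\ref{as:1}, this follows by conditioning $u$ on $X$. Let $\bar r=\Theta(1)$ be the optimal unconditional forecast.

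Let $\mathcal E$ be the vector space of finitely supported maps $m:A\to L^\infty(\F)$. We write $\delta_rg$ for the map with the single value $g$ at $r$, and $\Sigma m=\sum_rm(r)$. An \emph{allocation} is a non-negative element of $\mathcal E$. It is \emph{calibrated} if $\E(m(r)V(r,X))=0$ for all $r$. An allocation with $\Sigma m=1$ describes the randomized simple forecast $R'$ with $\Prob(R'=r\mid\F,X)=m(r)$.

A \emph{flow} consists of finitely many moves. The $i$th move takes a weight $u_i\in\U$ from some point $r_i$ to the point $\Theta(u_i)$. The input and the output of the flow are
\[
p=\sum_i\delta_{r_i}u_i,\qquad q=\sum_i\delta_{\Theta(u_i)}u_i.
\]
Let $\K$ be the convex cone of all differences $q-p$. A flow may move far more weight than a forecast contains. The next lemma carries it out in small instalments.

\begin{lemma}\label{le:chain}
Let $m^*$ and $m$ be allocations with $m-m^*=q-p\in\K$, and assume that $\U_r\ne\emptyset$ on the supports of $m^*$, $m$ and $p$. Let $\eta>0$ and $N\ge1$ satisfy $\Sigma m^*\le1+\eta$ and $\Sigma p\le N\eta$. Then there is a chain of corrections with
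\[
\Prob(R^{(0)}=r\mid\F)\ge\frac{m^*(r)}{1+3\eta},\qquad\Prob(R^{(N)}=r\mid\F)\ge\frac{m(r)}{1+3\eta}\qquad\text{for all }r.
\]
If $m^*$ and $m$ are calibrated, it is a chain of refinements.
\end{lemma}

\begin{proof}
Choose an allocation $o$ with $o(r)\in\U_r$ on the three supports, $o=0$ elsewhere, and $\Sigma o\le\eta/2$. Then $f=1+3\eta-\Sigma m^*-\Sigma p/N-\Sigma o$ belongs to $\U$. For $j=0,\dots,N$, put
\[
m_j=\frac1{1+3\eta}\Big\{\Big(1-\frac jN\Big)m^*+\frac jNm+\frac pN+o+\delta_{\Theta(f)}f\Big\}.
\]
As $\Sigma m=\Sigma m^*$, we have $\Sigma m_j=1$. With $\lambda=1/(N(1+3\eta))$, we also have $m_j\ge\lambda p$ and $m_{j+1}=m_j-\lambda p+\lambda q$.

Using independent randomization, construct a Markov chain, conditionally on $\F$, with marginals $m_j$. In each step it moves probability $\lambda u_i$ from $r_i$ to $\Theta(u_i)$ for every $i$ and leaves the rest in place. For $r\ne r'$, the probability $\Prob(R^{(j)}=r,R^{(j+1)}=r'\mid\F,X)$ is zero or belongs to $\U_{r'}$. This is \eqref{eq:corr}.

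The output $q$ is always calibrated. If $m^*$ and $m$ are calibrated, then so is $p=q-m+m^*$, and hence so is every $m_j$.
\end{proof}

The term $o$ ensures that all non-zero probabilities $\Prob(R^{(j)}=r,R^{(j+1)}=r'\mid\F)$ belong to $\U$. If calibration is not required, $f$ may be placed at $\bar r$ instead of $\Theta(f)$.

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

Assumption~\ref{as:1} is in force. Its third part and Fubini's theorem show that $V(\cdot,X)$ is almost surely continuous at $R$ if $R$ is regular.

\subsection{Properties of consistent scoring functions}

\begin{lemma}\label{le:farkas}
For each compact $K\subset A$ there is $C_K$ such that the following holds for all $r\in K$.
\begin{enumerate}
\item For each $y\in\R^k$ there is a function $z$ with $0\le z\le C_K|y|$ and $\int V(r)z\dd\mu=y$.
\item If a bounded linear functional $\ell$ on $L^\infty(\mu)$ is non-negative on $\W_r$, then there is $a\in\R^k$ with $|a|\le C_K\|\ell\|$ and $\ell(w)\ge\int a^\top V(r)w\dd\mu$ for all $w\ge0$.
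\end{enumerate}
\end{lemma}

\begin{proof}
For a unit vector $a$, the function $a^\top V(r)$ is non-zero and has integral zero against a positive weight. Hence $\int(a^\top V(r))^+\dd\mu>0$. By continuity and compactness, this integral is at least some $1/C_K>0$. It is the support function of the compact convex set $\{\int V(r)z\dd\mu:0\le z\le1\}$, which gives the first part.

The function $y\mapsto\inf\{\ell(w):w\in\W,\ \int V(r)w\dd\mu=y\}$ is sublinear, is less than $+\infty$ by the first part, and vanishes at zero. So it is finite and has a linear minorant $a^\top y$. This gives the inequality on $\W$, and by continuity for all $w\ge0$. The choice $w=\ind\{a^\top V(r)>0\}$ bounds $|a|$.
\end{proof}

A \emph{consistent family} is a family of non-negative functions $S(r)\in L^1(\mu)$ that satisfies \eqref{eq:cons}, with no measurability in $r$ required. By the first part of the lemma, $\W_r$ contains some $w\ge1$ that is bounded uniformly in $r\in K$. Thus $\|S(r)\|_1\le\int S(\bar r)w\dd\mu$ is bounded on $K$. Applying the second part at $r$ and at $r'$, we find for all $r,r'\in K$ vectors $a,b$ with
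\begin{equation}\label{eq:sand}
a^\top V(r)\le S(r')-S(r)\le b^\top V(r')\quad\mu\text{-a.e.},\qquad|a|,|b|\le C_{K,S}.
\end{equation}
This replaces Osband's principle \citep{FZ}, which requires derivatives. In particular, the functions $S(r)$, $r\in K$, have a common integrable bound.

\begin{lemma}\label{le:cont}
Let $S$ be a consistent scoring function.
\begin{enumerate}
\item If $R$ and $R'$ are simple and $R'$ is a correction of $R$, then $\E(S(R',X)-S(R,X)\mid R,R')\le0$.
\item On the regular calibrated forecasts, $\E S(R,X)$ is finite and continuous under convergence in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, integrate the upper bound in \eqref{eq:sand} over $\{R=r,R'=r'\}$ for $r\ne r'$.

Let $\phi$ be a finitely valued Borel map with $\phi(K)\subseteq K$ and $\phi=\bar r$ off $K$. For a regular calibrated $R$, integrate \eqref{eq:sand} with $r'=\phi(r)$ against $\mathcal L(X\mid R=r)$. For $r\notin K$, use only the lower bound, with a larger compact set, and $S\ge0$. This gives
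\[
0\le\E S(\phi(R),X)-\E S(R,X)\le C_{K,S}\,\E\big(|V(\phi(R),X)-V(R,X)|;R\in K\big)+\E\big(S(\bar r,X);R\notin K\big).
\]
Let $R_n\to R$ in probability, where all forecasts are regular and calibrated. Choose first $K$ and then $\phi$ such that the right-hand side is small and $R$ almost surely avoids the boundaries of $K$ and of the level sets of $\phi$. By dominated convergence, $\E S(\phi(R_n),X)\to\E S(\phi(R),X)$, and the right-hand side for $R_n$ converges to that for $R$. The second part follows.
\end{proof}

The next lemma uses the notation of Appendix~\ref{app:flow}.

\begin{lemma}\label{le:inv}
Let $s_r$, $r\in A$, be linear functionals on $L^\infty(\F)$ with
\begin{equation}\label{eq:scons}
s_r(u)\le s_{r'}(u)\qquad\text{for all }r,r'\in A,\ u\in\U_r.
\end{equation}
Let $u_0,u_1\in\U$, $u_t=(1-t)u_0+tu_1$ and $r(t)=\Theta(u_t)$. If $z\in L^\infty(\F)$ satisfies $\E(zV(r(t),X))=0$ for all $t\in[0,1]$, then $s_{r(0)}(z)=s_{r(1)}(z)$.
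\end{lemma}

\begin{proof}
Choose $c>0$ with $u_t\pm cz\in\U$ for all $t$, so that $u_t\pm cz\in\U_{r(t)}$. For $t'=t+1/n$, the functional $\sigma=s_{r(t')}-s_{r(t)}$ satisfies $\sigma(u_t\pm cz)\ge0\ge\sigma(u_{t'})$. Hence
\[
c|\sigma(z)|\le\sigma(u_t)\le\sigma(u_t-u_{t'})=\sigma(u_0-u_1)/n.
\]
Sum over $t=0,1/n,\dots,1-1/n$. The right-hand sides add up to $(s_{r(1)}-s_{r(0)})(u_0-u_1)/n$, which tends to zero.
\end{proof}

\subsection{Proof of the theorem}

Reachability by refinements implies dominance by Lemma~\ref{le:cont}. For the other claims, we assume that $R$ is not reachable from $R^*$ and construct a consistent scoring function that prefers $R^*$.

Let $B$ be an event of positive probability that is independent of $(R,R^*,X)$, and put $\F=\sigma(R,R^*,\ind_B,X\ind_B)$. For $w\in L^\infty(\mu)$ and $g\in L^\infty(\F)$, let
\[
\iota w=w(X)\ind_B/\Prob(B),\qquad\bar g(x)=\E(g\mid X=x).
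\]
Then $\overline{\iota w}=w$. Each $w\in\W_r$ equals $\bar u$ for some $u\in\U_r$, namely $u=c+\iota(w-c)$ with a small constant $c>0$. In particular, all sets $\U_r$ are non-empty.

Let $\M$ be the cone of all allocations for the first part of the theorem, and the cone of calibrated allocations for the second. Put $c(m)=\sum_r\E(m(r)\min(|r-R|,1))$, and define $c^*$ in the same way with $R^*$. By Lemma~\ref{le:chain},
\[
\gamma=\inf\{c(m)+c^*(m^*):m,m^*\in\M,\ \Sigma m^*=1,\ m-m^*\in\K\}>0.
\]

\emph{Step 1: Separation.} For $y\in\mathcal E$, let $\Phi(y)$ be the infimum of $c(m)+c^*(m^*)-\gamma t$ over all $m,m^*\in\M$, $\kappa\in\K$ and constants $t\ge0$ with
\[
y=m^*-m+\kappa,\qquad\Sigma m^*=t.
\]
Such representations exist. Indeed, any $g\in L^\infty(\F)$ equals $u'-u$ with $u'\in\U_r$ and $u\in\U$, and then
\[
\delta_rg=\delta_ru'-\delta_{\Theta(u)}u+(\delta_{\Theta(u)}u-\delta_ru).
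\]
To make $\Sigma m^*$ constant, add $\delta_{\Theta(f)}f$ to both $m$ and $m^*$, where $f=t-\Sigma m^*$ and $t$ is large.

The function $\Phi$ is sublinear, and $\Phi(0)=0$ by the definition of $\gamma$. Hence it is finite, and the Hahn--Banach theorem gives a linear functional $\Lambda\le\Phi$. Taking $y=\kappa$, $y=-m$ and $y=m^*$ in turn, we obtain
\[
\Lambda\le0\text{ on }\K,\qquad\Lambda\ge-c\text{ on }\M,\qquad\Lambda(m^*)\le c^*(m^*)-\gamma\text{ if }m^*\in\M,\ \Sigma m^*=1.
\]
Put $s_r(g)=\Lambda(\delta_rg)+\E g$. The first inequality gives \eqref{eq:scons}. The second gives $s_r(u)\ge s_{\Theta(u)}(u)\ge0$ for $u\in\U$. So each $s_r$ is positive, and therefore bounded.

\emph{Step 2: A consistent family.} Let $\ell_r=s_r\circ\iota$. For $g\in L^\infty(\F)$, the variable $z=g-\iota\bar g$ has $\E(z\mid X)=0$. Lemma~\ref{le:inv} therefore shows that
\begin{equation}\label{eq:factor}
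(s_{r'}-s_r)(g)=(\ell_{r'}-\ell_r)(\bar g)\qquad\text{for all }r,r'\in A.
\end{equation}
Consequently, $\ell_{r'}-\ell_r$ is non-negative on $\W_r$ and non-positive on $\W_{r'}$. By Lemma~\ref{le:farkas}, it lies between two countably additive signed measures, so it is countably additive.

Each $\ell_r$ is the sum of a positive countably additive part and a purely finitely additive part, and this decomposition is unique and linear \citep{YH}. By what we have just shown, the second part does not depend on $r$. The densities $S(r)$ of the first parts thus form a consistent family. If the allocation $m$ describes the forecast $R'$, then by \eqref{eq:factor} the difference $t_0=\E S(R',X)-\Lambda(m)$ does not depend on $m$. Hence
\begin{equation}\label{eq:sep}
t_0-\|R'-R\|_0\le\E S(R',X)\le t_0-\gamma+\|R'-R^*\|_0
\end{equation}
for all forecasts $R'$ described by allocations in $\M$.

\emph{Step 3: Measurability.} Let $\mathcal C$ be the closure of $\{(r,S(r)):r\in A\}$ in $A\times L^1(\mu)$. If $(r,s)\in\mathcal C$, then \eqref{eq:sand} shows that $\int(s-S(r))w\dd\mu=0$ for $w\in\W_r$. The span of $\W_r$ consists of all bounded $z$ with $\int V(r)z\dd\mu=0$. So $s=S(r)+h^\top V(r)$ for some $h\in\R^k$.

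It follows that every selection from $\mathcal C$ is a consistent family. It also satisfies \eqref{eq:sep}. In the calibrated case, the term $h^\top V$ does not change the expected score. In the other case, we approximate the finitely many values of $R'$.

The sections of $\mathcal C$ are closed and finite-dimensional, hence $\sigma$-compact. A Borel set in a product of Polish spaces with non-empty $\sigma$-compact sections has a Borel selection \citep[Theorem 18.18]{Kechris}. We replace $S$ by a jointly Borel version of any such selection. It is a consistent scoring function.

\emph{Step 4: Passage to the limit.} It remains to show that $\E S(R,X)\ge t_0$ and $\E S(R^*,X)\le t_0-\gamma$.

For the first part of the theorem, fix a compact $K$. As $L^1(\mu)$ is separable, there are finitely valued Borel maps $\phi_n:K\to K$ with $\phi_n(r)\to r$ and $S(\phi_n(r))\to S(r)$ in $L^1(\mu)$ for each $r\in K$. Put $\phi_n=\bar r$ off $K$. By regularity and dominated convergence,
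\[
\E S(\phi_n(R),X)\to\E(S(R,X);R\in K)+\E(S(\bar r,X);R\notin K),
\]
and the same holds for $R^*$. Apply \eqref{eq:sep} to $\phi_n(R)$ and $\phi_n(R^*)$, let $n\to\infty$, and then let $K$ increase to $A$.

For the second part, Lemma~\ref{le:cont} shows that it suffices to approximate $R$ and $R^*$ in probability by forecasts described by calibrated allocations. Let $\phi:K\to K$ take finitely many values $r_j$, and put $E_j=\{R\in K,\phi(R)=r_j\}$ and $y_j=\E(V(r_j,X);E_j)$. By calibration,
\[
\sum_j|y_j|\le\E\big(|V(\phi(R),X)-V(R,X)|;R\in K\big),
\]
which tends to zero as $\phi$ approaches the identity. Choose $z_j$ for $r_j$ and $-y_j$ as in Lemma~\ref{le:farkas}. The allocation $m=\sum_j\delta_{r_j}(\ind_{E_j}+\iota z_j)$ is calibrated, and $\Sigma m\le1+\eta$ for any given $\eta>0$ once $\phi$ is close enough to the identity. With $f=1+2\eta-\Sigma m$, the allocation $(m+\delta_{\Theta(f)}f)/(1+2\eta)$ describes a calibrated forecast. It equals $\phi(R)$ with probability at least $\Prob(R\in K)-2\eta$. The same construction applies to $R^*$. \qed

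\section{One-dimensional risk measures}\label{app:one}

Assumption~\ref{as:2} is in force, so that $M_R(\theta)=\E(v(\theta)\ind\{R>\theta\})$. For allocations $m$ and $m^*$, put
\[
J(\theta)=\sum_{r>\theta}(m(r)-m^*(r)),\qquad D(\theta)=\E(J(\theta)v(\theta)).
\]
If they describe forecasts, then $|J|\le1$ and $D$ is the difference of the Murphy diagrams.

\begin{lemma}\label{le:exch}
For each $[a,b]\subset I$ there is $\kappa>0$ with the following property. Let $0<\eta\le1$, and let $m$ and $m^*$ describe forecasts with values in $[a,b]$ and $D\le\kappa\eta$. Then there are calibrated allocations $n$ and $n^*$ with $\Sigma n^*\le\eta$ and $(m+n)-(m^*+n^*)\in\K$, where all supports lie in $I$.
\end{lemma}

\begin{proof}
Choose $a'<a$ and $b'>b$ in $I$. There is $C_0$ such that for each $r\in[a',b']$ some $z_r\in\U_r$ satisfies $3\le z_r\le C_0$. To see this, add to the constant $3$ a suitable multiple of $\ind\{v(a')>0\}$ or $\ind\{v(b')<0\}$.

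Since $\E(z_{a'}v(a))>0>\E(z_{b'}v(a))$, there are positive multiples $z^-$ of $z_{a'}$ and $z^+$ of $z_{b'}$ with $z^-+z^+\in\U_a$ and $z^-+z^+\le1$. Put
\[
n^*=\eta\,\delta_a(z^-+z^+),\qquad n=\eta(\delta_{a'}z^-+\delta_{b'}z^+),\qquad\kappa=-\tfrac12\E(z^+v(b))>0.
\]
Let $a=\theta_0<\dots<\theta_l=b$ be a grid that contains the supports of $m$ and $m^*$, and let $J_i=J(\theta_i)+\eta z^+$, so that $|J_i|\le2$. Summation by parts gives
\[
(m+n)-(m^*+n^*)=\eta(\delta_{a'}-\delta_a)z^-+\eta(\delta_{b'}-\delta_b)z^++\sum_{i<l}(\delta_{\theta_{i+1}}-\delta_{\theta_i})J_i.
\]
The first two terms belong to $\K$. For the others, put
\[
g_i=-\E(J_iv(\theta_i)),\qquad\Delta_i=\E(v(\theta_{i+1})-v(\theta_i)),\qquad e_i=-\E(z_{\theta_{i+1}}v(\theta_i)).
\]
Then $g_i\ge\kappa\eta$ and $3\Delta_i\le e_i\le C_0\Delta_i$. Choose the grid such that
\begin{equation}\label{eq:grid}
C_0\Delta_i\le g_i\qquad\text{for all }i.
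\end{equation}
The weight $u_i=(g_i/e_i)z_{\theta_{i+1}}$ is then at least $3$ and lies in $\U_{\theta_{i+1}}$. Moreover, $u_i-J_i\ge1$ and $\E((u_i-J_i)v(\theta_i))=0$, so $u_i-J_i\in\U_{\theta_i}$. Moving $u_i$ from $\theta_i$ to $\theta_{i+1}$ and $u_i-J_i$ back produces the $i$th term of the sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:one}]
Let $R'$ be a correction of $R$. As $v$ is increasing, \eqref{eq:corr} gives
\[
\E(v(\theta);R\le\theta<R')\le0\le\E(v(\theta);R'\le\theta<R),
\]
so $M_{R'}\le M_R$. The value $M_R(\theta)$ is continuous under convergence in probability if $\theta$ is not an atom of the limit, and it is right-continuous in $\theta$. Hence reachability implies $M_R\le M_{R^*}$.

Conversely, let $M_R\le M_{R^*}$. We first approximate the forecasts by a pair with values in a compact subinterval of $I$ that satisfies the same inequality. We then approximate this pair by simple forecasts whose Murphy diagrams satisfy it up to an arbitrarily small error. Lemmas~\ref{le:exch} and~\ref{le:chain} then complete the proof of the first part.

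If calibration is not required, truncate both forecasts to a large interval $[a,b]\subset I$. This leaves $M_R-M_{R^*}$ unchanged on $[a,b)$ and makes it zero elsewhere. Next, round both forecasts up to a fine grid $(\theta_i)$. On $[\theta_i,\theta_{i+1})$, the new difference is at most $\E(v(\theta_{i+1})-v(\theta_i))$.

For calibrated forecasts we use pooling, that is, we replace a forecast on an event $E$ by the constant $\Theta(\Prob(E\mid\F))$. Here $E$ is determined by the forecast and independent randomization. The pooled forecast is calibrated, and the original one refines it. As $v$ is strictly increasing, the pooled value lies in every interval that contains the original values on $E$.

Take a large interval $[a,b]\subset I$ with $a<\bar r<b$. Obtain $\tilde R$ by pooling $R$ on $\{R\le a\}$ and, separately, on $\{R>b\}$. Obtain $\tilde R^*$ by pooling $R^*$ on the union of $\{R^*\notin(a,b]\}$ and a fixed independent event of small positive probability. The latter pooled value tends to $\bar r$ as $[a,b]$ increases to $I$, so we may assume that it lies in $(a,b)$. On $[a,b]$, we have $M_{\tilde R}=M_R\le M_{R^*}\le M_{\tilde R^*}$. Off $[a,b]$, we have $M_{\tilde R}\le M_{\bar r}=M_{\tilde R^*}$, because $\tilde R$ refines the constant $\bar r$. Finally, pool each forecast on the cells $(\theta_i,\theta_{i+1}]$ of a fine grid. By calibration, the cell that contains $\theta$ contributes at most $\E(v(\theta_{i+1})-v(\theta_i))$ in absolute value to the Murphy diagram at $\theta$, both before and after pooling. The contributions of the other cells do not change.

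For the second part, let $m$ and $m^*$ describe $R$ and $R^*$, and let $a$ and $b$ be their extreme values. Choose the grid in Lemma~\ref{le:exch} as follows. From $\theta_i$, go to the next value of either forecast if \eqref{eq:grid} permits it, and otherwise choose $\theta_{i+1}$ with $\Delta_i=g_i/(2C_0)$. As $g_i\ge\kappa\eta$, the grid has $O(1/\eta)$ points.

The ratios $g_i/\Delta_i$ are bounded uniformly in $\eta$. This is clear for steps of the second kind and for steps that join two consecutive forecast values. Any other step follows a step of the second kind, so $\Delta_i>g_{i-1}/(2C_0)$ and $g_i\le g_{i-1}+2\Delta_{i-1}\le2g_{i-1}$. Thus the weights $u_i$ are uniformly bounded, and the flow has $\Sigma p=O(1/\eta)$. Apply Lemma~\ref{le:chain} with $\eta=\eps/3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:low}]
With $V(r,x)=r-x$, a calibrated forecast has $M_R(\theta)=-\E(R-\theta)^+$, which gives the first claim. All calibrated forecasts lie in a fixed bounded interval. Below, $C$ denotes constants that do not depend on the chain or on $\eps$.

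In a chain of refinements, $\E(R^{(j+1)}\mid R^{(j)})=R^{(j)}$. For a fixed convex $f:\R\to\R$, the sequence $\E f(R^{(j)})$ is therefore increasing. Its first and last terms, and hence all terms, are within $C\eps$ of $\E f(R)$. Taking $f(y)=y^2$ gives $\sum_j\E(R^{(j+1)}-R^{(j)})^2\le C\eps$. The distance $g(y)$ from $y$ to the set of values of $R$ is a difference of convex functions with $\E g(R)=0$. Hence $\E g(R^{(j)})^2\le C\,\E g(R^{(j)})\le C\eps$ for all $j$.

A primitive $\Psi$ of $g$ is strictly increasing and satisfies $|\Psi(y')-\Psi(y)|\le g(y)|y'-y|+|y'-y|^2$. Summing along the chain and using the Cauchy--Schwarz inequality, we obtain
\[
0<\E|\Psi(R)-\Psi(R^*)|\le C\eps+(CN\eps)^{1/2}(C\eps)^{1/2}.\qedhere
\]
\end{proof}

\section{Expected shortfall and marginal expected shortfall}\label{app:es}

Let $V$ be given by \eqref{eq:V} and let $\mu$ be as in Theorem~\ref{th:es}. For locally finite measures $\Gamma_1$ and $\Gamma_2$ with $\Gamma_2[0,\infty)<\infty$, put $S_\Gamma=\int S^1_\theta\dd\Gamma_1(\theta)+\int S^2_\theta\dd\Gamma_2(\theta)$. Then
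\begin{equation}\label{eq:mix}
S_\Gamma(r,x)=V_1(r,x)\big(G_1(r_1)-G_1(x_1)\big)+\psi_1(r_2)-\psi_1(x_1)+\psi_1'(r_2)\big(L(r_1,x_1)-r_2\big),
\end{equation}
where $G_1$ is a left-continuous distribution function of $\Gamma_1$, and $\psi_1$ has left derivative $\psi_1'(y)=\Gamma_2[y,\infty)$. Under smoothness conditions, the next lemma is due to \citet{FZ} for ES; see \citet{FH} for MES. We need it without such conditions.

\begin{lemma}\label{le:class}
For every consistent family $S$ there are such measures $\Gamma_1,\Gamma_2$ and an integrable $a_0\ge0$ with $S(r)=a_0+S_\Gamma(r)$ almost everywhere whenever $\Gamma_1\{r_1\}=\Gamma_2\{r_2\}=0$. For {\rm(VaR, MES)}, $\Gamma_2=0$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{le:inv} with $\F=\sigma(X)$. The VaR of a mixture lies between those of its two components. Hence $S(r)-S(r')$ is constant on $\{x_1\le\min(r_1,r_1')\}$, because it is orthogonal to all bounded $z$ supported there with $\int z\dd\mu=0$. In the same way, it is an affine function of $x_d$ on $\{x_1>\max(r_1,r_1')\}$. Patching along sequences with $r_1\to\infty$ and $r_1\to-\infty$, we find functions $a$ and $G$ such that, for every $r$, $S(r)-a$ is constant on $\{x_1\le r_1\}$ and $S(r)-a-G$ is affine in $x_d$ on $\{x_1>r_1\}$. That is, for almost all $x$,
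\[
S(r,x)=a(x)+G(x)\ind\{x_1>r_1\}+\psi(r)+h_1(r)V_1(r,x)+h_2(r)V_2(r,x).
\]
By continuity, \eqref{eq:cons} holds for all bounded $w\ge0$ with $\int V(r)w\dd\mu=0$. We make three choices of $r$, $r'$ and $w$.

First, let $r_2=r_2'$ and $r_1<r_1'$, and let $w$ vanish on the strip $T=\{r_1<x_1\le r_1'\}$. Since $V(r)=V(r')$ off $T$, \eqref{eq:cons} applies in both directions and gives $\psi(r)=\psi(r')$. So $\psi$ depends only on $r_2$.

Second, for $r_1=r_1'$ we obtain $\psi(r_2)\le\psi(r_2')+h_2(r')(r_2-r_2')$. So $\psi$ is concave, and $h_2(r)=\psi'(r_2)$ wherever the derivative exists.

Third, fix such a point $r_2$. Put $\beta=\psi'(r_2)/(1-\nu)$, $\tilde G(x)=G(x)+\beta(x_d-r_2)$ and $h=h_1(\cdot,r_2)$. For $r_2'=r_2$ and $r_1<r_1'$,
\begin{align*}
S(r')-S(r)&=(h(r_1')-h(r_1))V_1(r)+(h(r_1')-\tilde G)\ind_T\\
&=(h(r_1')-h(r_1))V_1(r')+(h(r_1)-\tilde G)\ind_T.
\end{align*}
Any bounded non-negative weight on $T$ can be extended off $T$ so that $\int V(r)w\dd\mu=0$, and also so that $\int V(r')w\dd\mu=0$. Therefore $h(r_1)\le\tilde G\le h(r_1')$ almost everywhere on $T$. It follows that $h$ is increasing and
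\[
G(x)+\beta(x_d-r_2)=h(x_1)\qquad\text{for almost all $x$ with }(x_1,r_2)\in A.
\]

For MES, the right-hand side does not depend on $x_2$. This forces $\beta$ to have the same value $\beta_\infty$ for all $r_2$. For ES, $\beta$ decreases as $r_2\to\infty$. Its limit $\beta_\infty$ is finite, because $G(x)+\beta x$ is increasing on $\{x<r_2\}$ outside a null set. In both cases, $G(x)+\beta_\infty x_d=G_1(x_1)$ almost everywhere for an increasing, left-continuous $G_1$. At the continuity points of $G_1$,
\[
h_1(r)=G_1(r_1)+(\beta-\beta_\infty)r_1-\beta r_2.
\]
The function $\psi_1(y)=\psi(y)-(1-\nu)\beta_\infty y$ is concave with slope tending to zero at $+\infty$, and it is constant for MES. Substitute these expressions and use $(1-\nu)L(r_1,x_1)=r_1V_1(r,x)+x_1\ind\{x_1>r_1\}$. Comparison with \eqref{eq:mix} gives $S(r)=a_0+S_\Gamma(r)$ with $a_0(x)=a(x)+(1-\nu)G_1(x_1)+\psi_1(x_1)$.

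Finally, for almost all $x$ we have $S_\Gamma(r,x)\to0$ as $r\to(x_1,x_1)$. Using a countable dense set of admissible points $r$, we obtain $a_0\ge0$ from $S\ge0$. As $a_0\le S(r)$, it is integrable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:es}]
Suppose that $R$ is not reachable from $R^*$, and follow the proof of Theorem~\ref{th:main}. For the second part, define $c^*$ with $|r-R^*|$ in place of $\min(|r-R^*|,1)$, and place $f$ at $\bar r$ in Lemma~\ref{le:chain}. The additional terms in $m_0$ then have arbitrarily small cost, so again $\gamma>0$. The rest of the proof is unchanged, with $\E|R'-R^*|$ on the right of \eqref{eq:sep}.

Apply Lemma~\ref{le:class} to the consistent family from Step 2. Approximating $r$ from below in both coordinates and using dominated convergence, we see that $a_0+S_\Gamma$ is a Borel selection from $\mathcal C$. Step 4 with this selection gives $\E S_\Gamma(R,X)>\E S_\Gamma(R^*,X)$. By Tonelli's theorem, \eqref{eq:murphy} fails for some $i$. For MES it fails for $i=1$, since $\Gamma_2=0$.

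Conversely, expected elementary scores do not increase along a chain, by Lemma~\ref{le:cont}. Let $\theta$ not be an atom of any component of $R$ or $R^*$, and let $\eps\to0$. For $i=1$, \eqref{eq:murphy} follows by bounded convergence. For $i=2$ in the second part, use Fatou's lemma at the end of the chain, and $L^1$-convergence together with the Lipschitz continuity of $L$ at its start. As the elementary scores are right-continuous in $\theta$, Fatou's lemma and dominated convergence extend the inequalities to all $\theta$. This proves the second and third parts.

For calibrated forecasts of (VaR, ES), reachability by refinements implies dominance by Theorem~\ref{th:main}, and dominance implies \eqref{eq:murphy}. So the three properties are equivalent. For $i=1$, \eqref{eq:murphy} takes the stated form by \eqref{eq:viol}. For $i=2$, calibration gives $\E(L(R_1,X)\mid R)=R_2$, and hence $\E S^2_\theta(R,X)=\E\min(R_2,\theta)-\E\min(X,\theta)$.
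\end{proof}

\end{document}
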